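# A Strictly Positive OOM Has a Weighted Indexed Grammar Exactly When Its Probabilities Decay at Most Doubly Exponentially

Claude

*Autonomous unpublished manuscript*

## Executive Summary

Observable Operator Models (*OOM*) compute probabilities of words with matrices that may have negative entries, whereas weighted grammars only add and multiply positive numbers. Djolonga (2011) showed that an *OOM* known as the probability clock has no unambiguous weighted context-free grammar. This report asks how far such a separation can be carried. It considers indexed grammars with arbitrary positive weights, empty rules and unrestricted ambiguity.

I first prove a lower bound: the weight that such a grammar gives to a word of length $n$ is either zero or at least $2^{-2^{O(n)}}$. An explicit clock violates this bound, so the separation extends to all indexed grammars. A construction then shows that nothing else can separate the two models when the support is a linear context-free language. On such a support, *every* non-negative function that obeys the bound has a grammar. This gives an exact criterion for all strictly positive *OOM*s and for all *OOM*s over one letter. Moreover, every *OOM* with algebraic parameters and context-free support has an indexed grammar with positive rational weights.

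## 1 Description

The probability clock was introduced by Jaeger (2000) to show that *OOM*s are more expressive than hidden Markov models. Its probabilities oscillate with an irrational period, which seems to require negative numbers. Djolonga (2011) used a clock to separate *OOM*s from unambiguous weighted context-free grammars, and asked about ambiguous ones. An answer follows from Banderier and Drmota (2015). On each residue class of some modulus, the coefficients of a positive algebraic system either eventually vanish or are asymptotic to $cA^nn^{\alpha}$, and an oscillating clock does neither.

The next classical family is that of indexed grammars (Aho, 1968), in which each non-terminal carries a stack and hands a copy of it to its children. Less is known about their quantitative behaviour. Adams et al. (2013) showed that their counting series need not be differentially algebraic. Kobayashi et al. (2020) proved that almost sure termination is undecidable for the closely related probabilistic recursion schemes of order two. I know of no earlier characterization of the word functions that weighted indexed grammars induce, even over one letter, and of no comparison with *OOM*s.

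This report gives such a characterization for every linear context-free support. In particular, oscillation is no obstacle to indexed grammars. Once the support and the constant in the lower bound are fixed, a single grammar with one real parameter induces all admissible functions exactly.

Several ingredients are borrowed:

- Shortening a stack while keeping finitely much information about it is in the spirit of Hayashi (1973) and Gilman (1996).
- Removing signs by adding a constant goes back to Turakainen (1969).
- Kobayashi et al. (2020) perform arithmetic on probabilities that are passed as parameters.
- Repeating an experiment until one of two rare events occurs is a device of Freivalds (1981).
- Siegelmann and Sontag (1994) store an infinite table in one real weight.
- Mossel and Peres (2005) use positivity certificates for polynomials to simulate coins.

The tests built from these ideas always make errors. The main step below is to choose the stored table so that it cancels, for all words at once, the errors made in reading it.

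Section 2 fixes the definitions and Section 3 proves the lower bound. Section 4 gives the matching construction, and Section 5 treats context-free supports. Section 6 returns to the clocks, and Section 7 states what remains open.

## 2 Theoretical Setting

### 2.1 OOMs and Clocks

A *word function* is a map $f:\Sigma^*\to\mathbb R$, and its *support* is $\{w\mid f(w)\ne0\}$. It is *probabilistic* if it is non-negative and sums to 1. It is *computable* if a program approximates $f(w)$ to any requested precision.

**Definition 2.1 (Sequential System, OOM).** *A sequential system consists of a row vector $\sigma$, square matrices $\tau_a$ for $a\in\Sigma$, and a column vector $\omega$. It computes*
$$f(a_1\cdots a_n)=\sigma\tau_{a_n}\cdots\tau_{a_1}\omega .$$
*If all entries are integers, $f$ is an integer series. The set $\mathsf{OOM}$ consists of the probabilistic word functions computed by real sequential systems.*

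This agrees with the definition through a stopping symbol (Djolonga, 2011, Lemma 2.4; Thon and Jaeger, 2015). An *OOM* has *algebraic parameters* if all entries can be chosen algebraic.

**Definition 2.2 (Clock).** *Let $0<\lambda<1$, $0\le\rho\le1$, $\varphi\in\mathbb R$ and $\theta/\pi\notin\mathbb Q$. The clock with these parameters is*
$$p(a^n)=\nu\lambda^n\bigl(1+\rho\cos(n\theta+\varphi)\bigr),$$
*where $\nu$ is the normalizing constant. If $\rho=1$ and $\varphi=0$, it is called a full clock and written $q_\theta$.*

*Note.* Every clock has a three-dimensional sequential system, given by a scaled rotation. Djolonga's clocks have amplitude $\rho<1$, and the one in his Theorem 3.2 has $\rho=2/5$. Full clocks are still strictly positive, because $\theta/\pi$ is irrational.

We will use one standard fact about integer series.

**Lemma 2.1.** *Let $g_1,g_2$ be string functions computed by finite transducers on a common domain. There is an integer series $D$ such that, on this domain, $D(z)=0$ if and only if $g_1(z)=g_2(z)$.*

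*Proof.* Read a string as a numeral in a large base, using distinct non-zero digits for the letters. This gives an injective integer series $\mathrm{num}$. Each $g_i$ has an unambiguous transducer that reads one letter per transition (Eilenberg, 1974). Replacing the output of each transition by the corresponding product of matrices of $\mathrm{num}$ gives a block sequential system for $\mathrm{num}\circ g_i$. Take $D=\mathrm{num}\circ g_1-\mathrm{num}\circ g_2$. □

### 2.2 Weighted Indexed Grammars

We write $A[x]$ for the non-terminal $A$ carrying the stack $x$. The top of the stack is on the right.

**Definition 2.3 (WIG).** *A weighted indexed grammar has finite sets of non-terminals, terminals, stack symbols and rules, and each rule has a positive real weight. With $\alpha$ a possibly empty string of terminals and non-terminals, the rules are of three kinds.*

- *$A\to\alpha$ applies to any $A[x]$, and every non-terminal in $\alpha$ receives the stack $x$.*
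- *$A\to B[\gamma]$ rewrites $A[x]$ to $B[x\gamma]$.*
- *$A[\gamma]\to\alpha$ applies to $A[x\gamma]$, and every non-terminal in $\alpha$ receives the stack $x$.*

*The weight of a finite derivation tree is the product of the weights of its rule applications. The induced function $f_G(w)$ is the total weight of the trees with root $S[\varepsilon]$ and yield $w$, where $S$ is the start symbol. The set of finite-valued induced functions is denoted by $\mathsf{WIG}$.*

Weighted context-free grammars are the case without stack symbols. In the constructions below, a rule has weight 1 unless stated otherwise. Rules of weight zero are omitted, and identical rules are merged by adding their weights.

**Definition 2.4 (Floor).** *A non-negative word function $f$ has a doubly exponential floor if, for some integer $C\ge2$,*
$$f(w)\ge 2^{-C^{|w|+1}}\quad\text{for all } w \text{ in its support}.$$
*It has an exponential floor if the stronger bound $f(w)\ge C^{-(|w|+1)}$ holds there.*

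## 3 Indexed Grammars Are Not a Superset of OOMs

Positive weights do not cancel, so one small tree suffices to bound the weight of a word from below.

**Lemma 3.1 (Small Trees).** *For every indexed grammar there is a constant $C$ such that each generated word $w$ has a tree with at most $C^{|w|+1}$ rule applications.*

*Proof.* After splitting right-hand sides with new non-terminals, all rules have one of the forms
$$A\to BB',\quad A\to B,\quad A\to a,\quad A\to\varepsilon,\quad A\to B[\gamma],\quad A[\gamma]\to B .$$
A tree of the new grammar contracts to a tree of the old one that is no larger.

*(i) Empty yields.* Let $N(x)$ be the set of those $A$ for which $A[x]$ derives $\varepsilon$. In a tree for $\varepsilon$ with root $A[x\gamma]$, cut each branch at the first node whose stack is $x$. The remaining top part never inspects $x$, and its cut leaves belong to $N(x)$. It can therefore be reused over any $x'$ with $N(x')=N(x)$. In particular, $N(x\gamma)$ depends only on $N(x)$ and $\gamma$.

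Fix one top part for each possible triple $(A,\gamma,N(x))$, and one tree for each $A\in N(\varepsilon)$. Let $K\ge2$ bound their numbers of nodes. By induction, if $A\in N(x)$ then $A[x]$ has a tree for $\varepsilon$ with at most $K^{|x|+1}$ nodes. This settles $w=\varepsilon$.

*(ii) Types.* A *step* leads from $A[x]$ to $B[x']$ in one of two ways:

- by a rule whose right side is a single non-terminal, possibly with a push or a pop;
- by a rule $A\to BB'$ or $A\to B'B$ with $B'\in N(x)$.

A *path* is a sequence of steps. It *stays above $x$* if $x$ is a prefix of all its stacks. By (i), such a path remains valid when this prefix is replaced by any $x'$ with $N(x')=N(x)$.

The *type* of a pair of stack words $(x,\beta)$ consists of $N(x)$, $N(x\beta)$ and two relations. The first contains the pairs $(A,B)$ for which a path from $A[x]$ to $B[x\beta]$ stays above $x$. The second is defined in the same way for paths from $A[x\beta]$ to $B[x]$. The type depends only on $N(x)$ and $\beta$, and there are finitely many types.

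For each type, fix a representative word $\beta$ and, over this word, a path for each pair in the two relations. Also fix such paths for $\beta=\varepsilon$ and each value of $N(x)$. Enlarge $K$ to bound the lengths of all these words and paths.

*(iii) Cutting a tree.* Take a tree for $w$, where $|w|=n\ge1$. Its non-terminal nodes with non-empty yield form $2n-1$ paths. Each path ends at a rule $A\to a$, or at a binary rule whose two children have non-empty yields. Split each path at the first node with a shortest stack. This stack is a prefix of all other stacks on the path.

Let $X$ be the set of stacks at the first, last and splitting nodes of the paths. Then $\varepsilon\in X$ and $|X|\le6n$. For non-empty $x\in X$, write $x=x^-\beta_x$, where $x^-$ is the longest proper prefix of $x$ in $X$.

Cut the first half of each path at its first visits to those prefixes of its initial stack that lie in $X$. Cut the second half at its last visits to those prefixes of its final stack that lie in $X$. A step changes the stack by at most one symbol. Hence each piece either joins some $x$ and $x^-$ while staying above $x^-$, or joins $x$ to itself while staying above $x$. There are at most $24n^2$ pieces.

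*(iv) Rebuilding it.* Put $\hat\varepsilon=\varepsilon$. Obtain $\hat x$ from $\widehat{x^-}$ by appending the representative of the type of $(x^-,\beta_x)$. By induction, $N(\hat x)=N(x)$ and $|\hat x|\le6nK$.

Replace every piece by the fixed path with the same end non-terminals, running between the corresponding new stacks. The rules at the ends of the $2n-1$ paths apply to any stack, so the new pieces fit together. There are now at most $24n^2K$ steps, all with stacks of height at most $(6n+1)K$. Each step needs at most one side tree with empty yield, and by (i) this tree can be chosen with $2^{O(n)}$ nodes. The result is a tree for $w$ of size $2^{O(n)}$. □

**Theorem 3.2 (Lower Bound).** *Every $f\in\mathsf{WIG}$ has a doubly exponential floor.*

*Proof.* Choose an integer $j\ge1$ such that all rule weights are at least $2^{-j}$. The tree from Lemma 3.1 has weight at least $2^{-jC^{|w|+1}}\ge2^{-(jC)^{|w|+1}}$. □

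**Theorem 3.3.** *Let $b_1=2$, $b_{j+1}=2^{b_j^{b_j}}$ and $\theta=\pi\sum_j1/b_j$. No weighted indexed grammar induces the full clock $q_\theta$.*

*Proof.* The binary expansion of $\theta/\pi$ is not eventually periodic, so this number is irrational. For $n=b_j$, the integer $n\sum_{i\le j}1/b_i$ is odd. Thus $n\theta$ lies within $2\pi n/b_{j+1}=2\pi n\,2^{-n^n}$ of an odd multiple of $\pi$, and
$$q_\theta(a^n)\le 2\nu\pi^2n^2\,2^{-2n^n}.$$
For every fixed $C$, this is below $2^{-C^{n+1}}$ when $j$ is large. Since $q_\theta(a^n)>0$, the claim follows from Theorem 3.2. □

**Corollary.** $\mathsf{OOM}\not\subset\mathsf{WIG}$.

## 4 On Linear Supports the Floor Is the Only Obstruction

The converse of Theorem 3.2 uses non-terminals that emit nothing and contribute only a factor depending on their stack.

**Definition 4.1 (Realizable Function).** *A function $h:\Delta^*\to[0,\infty)$ is realizable if there are rules without terminals, and a non-terminal $H$, such that the trees with root $H[x\bot y]$ have total weight $h(y)$ for all $y\in\Delta^*$ and all stacks $x$. Here $\bot$ may be any marker outside $\Delta$.*

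### 4.1 Signs and Tests

**Definition 4.2 (Bounded Recursion).** *A bounded recursion is a map $v:\Gamma^*\to\mathbb R^d$ with $v(\varepsilon)\in[-1,1]^d$ and $v_i(z\gamma)=P_{\gamma,i}(v(z))$. Each $P_{\gamma,i}$ is a polynomial without constant term, and the absolute values of its coefficients sum to at most 1.*

All values of a bounded recursion lie in $[-1,1]^d$.

**Lemma 4.1.** *For a bounded recursion $v$, the functions $1\pm v_i$ are realizable. If the polynomials have rational coefficients, then all weights are rational except possibly the numbers $1\pm v_i(\varepsilon)$.*

*Proof.* For $P=\sum_\mu c_\mu\mu$, with monomials $\mu$, and a sign $e$, we have
$$1+eP=\Bigl(1-\sum_\mu|c_\mu|\Bigr)+\sum_\mu|c_\mu|\bigl(1+e\operatorname{sgn}(c_\mu)\,\mu\bigr).$$
For a monomial of degree $r\ge1$,
$$1+e\,v_{j_1}\cdots v_{j_r}=2^{1-r}\sum_{e_1\cdots e_r=e}\ \prod_{l=1}^r(1+e_lv_{j_l}),$$
where the $e_l$ range over signs. Thus $1+ev_i(z\gamma)$ is a polynomial with non-negative coefficients in the numbers $1\pm v_j(z)$.

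Introduce non-terminals $X_i^e$. Turn each term of this polynomial into a rule $X_i^e[\gamma]\to X_{j_1}^{e_1}\cdots X_{j_r}^{e_r}$, weighted by its coefficient. The constant term gets an empty right side. Add $X_i^e[\bot]\to\varepsilon$ with weight $1+ev_i(\varepsilon)$. The claim follows by induction on $|z|$. □

For an integer $c\ge2$, put
$$s_n=2^{-c^{n+1}},\qquad\text{so that } s_{n+1}=s_n^c .$$

**Lemma 4.2 (Test).** *Let $\delta$ be a component of a bounded recursion, and let $\kappa(z)=s_{|z|}^5$. Then*
$$u=\frac{\kappa}{\kappa+(1-\kappa)\delta^2}$$
*is realizable, using the rules for $1\pm\delta$ and further rules with rational weights. It takes values in $(0,1]$, and for $|z|=n$,*
$$|\delta(z)|\le s_n^3\ \Rightarrow\ u(z)\ge1-s_n,\qquad\quad |\delta(z)|\ge s_n^2\ \Rightarrow\ u(z)\le s_n .$$

*Proof.* The function $\kappa$ is realized by the rules $K[\gamma]\to K^c$ together with $K[\bot]\to\varepsilon$ of weight $2^{-5c}$. It is also a bounded recursion. Lemma 4.1 therefore gives non-terminals $K'$ and $X^\pm$ for $1-\kappa$ and $1\pm\delta$. The rules $U\to K$ and $U\to K'X^+X^-U$ produce the total weight
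$$\kappa\sum_{j\ge0}\bigl((1-\kappa)(1-\delta^2)\bigr)^j=u .$$
The denominator of $u$ is at least $\max(\kappa,\delta^2)$. Hence $1-u\le\delta^2/\kappa$, and $u\le\kappa/\delta^2$ when $\delta\neq0$. □

**Lemma 4.3 (Zero Test).** *Let $D$ be an integer series. For every sufficiently large $c$, there is a function $u$, realizable with rational weights, such that $u(z)=1$ if $D(z)=0$ and $0<u(z)\le s_{|z|}$ otherwise. The threshold for $c$ and the rational numbers $u(z)$ can be computed.*

*Proof.* Append $D(z)$ as an extra coordinate to the state vector of its sequential system. The extended state still evolves by integer matrices. Let $B\ge2$ be an integer bounding their absolute row sums and the absolute values of the initial entries.

Dividing the state after $z$ by $B^{|z|+1}$ gives a bounded recursion with a component $\delta(z)=D(z)/B^{|z|+1}$. If $D(z)\neq0$ and $c\ge B$, then $|\delta(z)|\ge B^{-|z|-1}\ge s_{|z|}^2$. Apply Lemma 4.2. □

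### 4.2 Prescribing the Weight of Every Stack

**Theorem 4.4.** *Let $\Delta$ be a non-empty alphabet and $C\ge2$ an integer. Suppose that $h:\Delta^*\to(0,\infty)$ satisfies $h(y)\ge2^{-C^{|y|+1}}$ for all $y$.*

*(a) The function $h$ is realizable by rules that depend only on $\Delta$ and $C$. Two of them have the weights $1+t$ and $1-t$, for a number $t\in[0,1)$ that depends on $h$. All other weights are rational and independent of $h$.*

*(b) If $h$ is computable, it is realizable with rational weights.*

*Proof.* The grammar guesses an initial part of a list of records, where the record $(y,k)$ means "add $2^{-k}$ to the weight of $y$". It tests the guess, and it tests whether the last record concerns the present stack. We first bound the errors and then choose the list.

*(i) The grammar.* Let $\Gamma\supseteq\Delta\cup\{\bullet,\#\}$ be an alphabet of size $m$, and let $\diamond$ be a further marker. Let $Z\subseteq\Gamma^*\#\Delta^*\bullet^*\#$ be a regular set. Each $z\in Z$ ends in a unique record $\#\,y(z)\bullet^{k(z)}\#$.

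We take $c\ge\max(8m,2C)$, and large enough for each use of Lemma 4.3. Suppose that $Z^+\subseteq Z$ is a set of *true* strings, and that $u:\Gamma^*\to(0,1]$ is realized by $U$ with the marker $\diamond$ and satisfies
$$|u(z)-\mathbf 1[z\in Z^+]|\le s_{|z|}\qquad(z\in Z).\tag{1}$$

The maps $y\diamond z\mapsto y$ and $y\diamond z\mapsto y(z)$ are computed by finite transducers. Lemmas 2.1 and 4.3 give a function $u'$, realized by $U'$, such that $u'(y\diamond z)=1$ if $y(z)=y$, and $u'(y\diamond z)\le s_{|y|+|z|+1}$ otherwise.

Take a deterministic automaton for $Z$ with initial state $q_0$, and add the rules
$$H\to Q_{q_0}[\diamond],\qquad Q_q\to Q_{q\cdot\gamma}[\gamma],\qquad Q_q\to WUU'\quad(q\text{ accepting}),$$
$$W[\#]\to W',\qquad W'[\bullet]\xrightarrow{1/2}W',\qquad W'[\gamma]\to\varepsilon\quad(\gamma\in\Delta\cup\{\#\}).$$
Then $H$ has total weight
$$\sum_{z\in Z}2^{-k(z)}u(z)\,u'(y\diamond z)=M(y)+E(y),\qquad M(y)=\sum_{z\in Z^+,\ y(z)=y}2^{-k(z)},$$
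where $E(y)$ is the sum of the termwise differences.

If $y(z)=y$, then $|z|\ge|y|+2$, and by (1) the difference is at most $s_{|z|}$ in absolute value. For other $z$ it is at most $s_{|y|+|z|+1}$. The choice of $c$ gives $c^{n+1}\ge(m+1)n+C^{n+1}$, and hence $m^ns_n\le2^{-n}2^{-C^{n+1}}$. The series $E(y)$ therefore converges absolutely, and
$$|E(y)|\le2\sum_{n\ge|y|+2}m^ns_n\le\tfrac12\,2^{-C^{|y|+1}}\le\tfrac12h(y).\tag{2}$$
It remains to arrange that $M+E=h$.

*(ii) Storing the list in a real number.* For (a), take $\Gamma=\Delta\cup\{\bullet,\#\}$ and $Z=\Gamma^*\#\Delta^*\bullet^*\#$. Give the letters of $\Gamma$ distinct values $d(\gamma)\in\{0,1/m,\dots,(m-1)/m\}$. For an infinite string $\xi=\xi_1\xi_2\cdots$ over $\Gamma$, let $Z^+$ consist of its prefixes in $Z$, and put
$$t=\sum_{i\ge1}2^{i-1}d(\xi_i)s_i .$$
We have $s_n\le1/(8m)$ and $s_{n+1}\le s_n/(8m)$. Consequently $\sum_{i>n}2^{i-1}s_i\le2^{n+1}s_{n+1}$, and in particular $0\le t<1$.

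Define a bounded recursion $(\delta,s)$ by
$$\delta(\varepsilon)=t,\quad s(\varepsilon)=s_0,\qquad \delta(z\gamma)=\tfrac12\delta(z)-\tfrac12d(\gamma)s(z)^c,\quad s(z\gamma)=s(z)^c .$$
For $|z|=n$, this gives $2^n\delta(z)=t-\sum_{i\le n}2^{i-1}d(z_i)s_i$.

If $z$ is a prefix of $\xi$, then $|\delta(z)|\le2s_{n+1}\le s_n^3$. If $z$ first differs from $\xi$ at a position $j\le n$, then
$$2^n|\delta(z)|\ \ge\ \frac{2^{j-1}s_j}{m}-2^{j+1}s_{j+1}\ \ge\ \frac{2^js_j}{4m}\ \ge\ \frac{2^ns_n}{4m}\ \ge\ 2^ns_n^2 .$$
So Lemma 4.2 provides a function $u$ satisfying (1). The string $\xi$ enters the grammar only through the two weights $1\pm t$.

*(iii) Cancelling the errors.* Write $M_\xi$ and $E_\xi$ to show the dependence on $\xi$. For fixed $y$, each term of $E_\xi(y)$ is continuous in $\xi$ for the product topology. The bounds in (i) do not depend on $\xi$, so $E_\xi(y)$ is continuous as well.

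For a finite string $z$, let $M_z(y)$ be the part of $M(y)$ contributed by the prefixes of $z$. Define the gap
$$g_z(y)=h(y)-M_z(y)-\sup\{E_\xi(y)\mid \xi\text{ begins with }z\}.$$
Start with $z^{(0)}=\#$. All its gaps are positive by (2). Let $y_1,y_2,\dots$ list every word of $\Delta^*$ infinitely often. At stage $i$, let $k_i\ge0$ be the least integer with $2^{-k_i}<g_{z^{(i-1)}}(y_i)$, and put
$$z^{(i)}=z^{(i-1)}\,y_i\bullet^{k_i}\# .$$
The only new prefix in $Z$ is $z^{(i)}$ itself. It adds $2^{-k_i}$ to $M(y_i)$ and changes no other value of $M$. The suprema can only decrease, so all gaps remain positive.

Let $\xi$ be the limit of these strings, and fix $y$. Positivity of the gaps and (2) give $\sum_{i:\,y_i=y}2^{-k_i}\le\frac32h(y)$. Thus $k_i\to\infty$ along the stages with $y_i=y$. Once $k_i\ge1$, minimality gives $g_{z^{(i-1)}}(y)\le2^{1-k_i}$, so the gaps of $y$ tend to zero along these stages. By continuity they also tend to $h(y)-M_\xi(y)-E_\xi(y)$. This proves (a).

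*(iv) Replacing the real number by a machine.* Consider any deterministic one-tape Turing machine $\mathcal M$ that starts on the blank tape and has a total transition function. Write its configurations as strings in the usual way, without trailing blanks. Say that it *prints* $(y,k)$ whenever it enters a distinguished state with a configuration ending in $\#y\bullet^k\#$.

Let $Z$ consist of the strings $c_0|c_1|\cdots|c_r$, with $r\ge1$, in which every $c_i$ is a configuration, $c_0$ is the initial one and $c_r$ is a printing one. This set is regular. Call such a string true if each configuration is the successor of the preceding one, that is, if
$$\operatorname{succ}(c_0)|\cdots|\operatorname{succ}(c_{r-1})=c_1|\cdots|c_r .$$
Both sides are computed by finite transducers. Lemmas 2.1 and 4.3 therefore give (1) with rational weights. Now $M(y)$ is the sum of $2^{-k}$ over all printings of pairs $(y,k)$.

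All choices, including that of $c$, can be computed from the table of $\mathcal M$. The terms of the error $E_{\mathcal M}(y)$ are computable rationals, and (i) bounds the tails effectively. Hence $h(y)-E_{\mathcal M}(y)$ can be computed uniformly from $\mathcal M$ and $y$. By (2) it is positive, whatever $\mathcal M$ prints.

Given $\mathcal M$, a program can therefore list pairs so that, for every $y$, the amounts $2^{-k}$ sum to $h(y)-E_{\mathcal M}(y)$. It visits each pair $(y,k)$ infinitely often, with increasing precision. It outputs the pair whenever it can verify that the new total for $y$ stays strictly below the target. The totals converge to the targets, since otherwise some pair would be output infinitely often.

Let $\mathcal M_e$ be a machine, obtained effectively from $e$, that prints the list produced by program $e$. We have described a computable map from $e$ to a program whose totals are $h-E_{\mathcal M_e}$. By Kleene's recursion theorem (Rogers, 1967), some program $e$ produces the same list as its image under this map. For the machine $\mathcal M_e$ we get $M+E=h$, which proves (b). □

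### 4.3 The Characterization

A language is *linear* if it has a context-free grammar with rules of the forms $A\to aB$, $A\to Ba$ and $A\to\varepsilon$. All regular languages are linear.

**Theorem 4.5 (Characterization).** *Let $f:\Sigma^*\to[0,\infty)$ have a linear support $L$. Then $f\in\mathsf{WIG}$ if and only if $f$ has a doubly exponential floor.*

*For fixed $L$ and $C$, a single grammar induces all functions with support $L$ and floor constant $C$. Only two of its weights, $1+t$ and $1-t$, vary. A computable function of this kind also has a grammar with rational weights.*

*Proof.* Necessity is Theorem 3.2. For sufficiency, assume $L\ne\emptyset$, and let $\Delta$ be the set of rules of a linear grammar for $L$ in the form above. Code a derivation by its sequence of rules in reverse order. The codes form a regular set $Y\subseteq\Delta^*$. Every code of $w$ has length $|w|+1$, so their number $n_w$ is at most $|\Delta|^{|w|+1}$.

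Put $h(y)=f(w)/n_w$ if $y$ is a code of $w$, and $h(y)=1$ if $y\notin Y$. Then $h(y)\ge2^{-(C+|\Delta|)^{|y|+1}}$, and $h$ is computable if $f$ is. Let $H$ realize $h$ as in Theorem 4.4.

The new grammar pushes $\bot$, follows a deterministic automaton to push a word $y\in Y$, and then rewrites to $OH$. The non-terminal $O$ has the rule $O[r]\to aO$, $O[r]\to Oa$ or $O[r]\to\varepsilon$, according to the form of $r$. Thus $O$ emits the word coded by $y$, with weight 1. A word $w\in L$ receives the total weight $n_w\cdot f(w)/n_w=f(w)$, and no other word is generated. □

**Corollary.** *An OOM that is strictly positive, or whose alphabet has one letter, belongs to $\mathsf{WIG}$ if and only if it has a doubly exponential floor.*

*Proof.* In the first case the support is $\Sigma^*$. In the second it is regular by the Skolem–Mahler–Lech theorem, which says that the zeros of a real linear recurrence sequence form an eventually periodic set (Berstel and Reutenauer, 2011). □

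*Remark.* Arbitrarily slight smoothing destroys any separation from indexed grammars. For every probabilistic word function $f$ and every $0<\eta<1$, the mixture $(1-\eta)f(w)+\eta(|\Sigma|+1)^{-|w|-1}$ has full support and an exponential floor. It therefore belongs to $\mathsf{WIG}$.

## 5 Algebraic OOMs with Context-Free Support Are Indexed

Over larger alphabets, the support of an *OOM* need not be regular. For example, Denis and Esposito (2006) give one with rational parameters whose support consists of the words with unequal numbers of $a$'s and $b$'s. Under a stronger floor, we can treat every context-free support. The idea is to steer a context-free derivation towards an intended word and then correct for the derivations that go astray.

**Theorem 5.1.** *If $f:\Sigma^*\to[0,1]$ has a context-free support and an exponential floor, then $f\in\mathsf{WIG}$. If $f$ is also computable, the weights can be chosen rational.*

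*Proof.* The empty word can be handled by a separate start rule, so assume that the support $L$ is a non-empty subset of $\Sigma^+$. Take a grammar for $L$ in Chomsky normal form, with rule set $R$ and start symbol $S_0$. A tree for $w$ has $2|w|-1$ rule applications, so $w$ has at most $|R|^{2|w|}$ trees.

Address the nodes of a tree by strings $\pi\in\{0,1\}^*$. For $v\in L$, let $T_v$ be its first tree in a fixed effective order. For $v\in\Sigma^+\setminus L$, let $T_v$ be empty.

Let $C$ be the floor constant. Choose a rational $\eta>0$ with $|\Sigma|\eta\le\frac12$ and $|R|^2\eta\le1/(2C^2)$. Over the disjoint union $\Delta=\Sigma\cup\{0,1\}\cup R$, define
$$h(v)=\alpha(v),\qquad h(v\pi r)=\begin{cases}1,&\text{if }T_v\text{ applies }r\text{ at address }\pi,\\ \eta^{2|v|+2},&\text{otherwise},\end{cases}$$
for $v\in\Sigma^+$ and $r\in R$. Put $h=1$ on all other strings. The function $\alpha$ will be chosen from the set
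$$\mathcal A=\{\alpha\mid f/2\le\alpha\le f\text{ on }L,\ \ \alpha=1\text{ on }\Sigma^+\setminus L\}.$$
For any such choice, $h$ is strictly positive and has an exponential floor. Let $H$ realize it.

The indexed grammar pushes $\bot v$, in exactly one way for each $v\in\Sigma^+$, and rewrites to $HS_0$. A rule $r=(A\to BB')$ becomes $A\to H_rB_0B'_1$, and a rule $r=(A\to a)$ becomes $A\to H_ra$. The auxiliary non-terminals are new and have the rules
$$H_r\to H[r],\qquad B_0\to B[0],\qquad B'_1\to B'[1].$$
Only words of $L$ are generated, and
$$f_G(w)=\sum_{v\in\Sigma^+}\alpha(v)\sum_{T\text{ a tree for }w}\eta^{(2|v|+2)\,d(T,v)} .$$
Here $d(T,v)$ counts the rule applications of $T$ that $T_v$ does not make at the same address.

We have $d=0$ exactly when $T=T_v$. Otherwise $d\ge1$, and comparing the sizes of the trees gives $d\ge|w|-|v|$. In that case,
$$(2|v|+2)d\ \ge\ 2(|v|+d)\ \ge\ |v|+|w| .$$
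For $w\in L$ it follows that $f_G(w)=\alpha(w)+\sum_vJ(w,v)\alpha(v)$, where $J$ does not depend on $\alpha$ and
$$0\le J(w,v)\le(|R|^2\eta)^{|w|}\eta^{|v|},\qquad\sum_vJ(w,v)\le(2C^2)^{-|w|}\le\tfrac12f(w)\le\tfrac12 .$$

Consider the map that replaces $\alpha(w)$ by $f(w)-\sum_vJ(w,v)\alpha(v)$ for $w\in L$ and leaves the other values equal to 1. It sends $\mathcal A$ into itself and contracts the supremum distance by the factor $\frac12$. Its fixed point gives $f_G=f$.

If $f$ is computable, so is the fixed point, because the iteration converges geometrically and the sums have effective tails. Then Theorem 4.4(b) applies to $h$. □

**Corollary.** *Every OOM with algebraic parameters and context-free support is induced by an indexed grammar with positive rational weights.*

*Proof.* Such an *OOM* is computable, so only the floor has to be checked. Its parameters lie in a number field of some degree $e$. Choose a positive integer $N$ whose products with all parameters are algebraic integers.

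For $|w|=n$, the number $N^{n+2}f(w)$ is an algebraic integer. All its conjugates have absolute value at most $B^{n+2}$, for a constant $B\ge1$. If it is non-zero, its norm has absolute value at least 1, and so $f(w)\ge(NB^{e-1})^{-(n+2)}$. □

## 6 The Number of Trees Needed for a Clock

The grammars of Section 4 give each generated word infinitely many trees. This can be avoided for all of Djolonga's clocks, but not for *OOM*s in general.

**Theorem 6.1.** *Every clock with $\rho<1$ is induced by a weighted indexed grammar in which each word has finitely many trees.*

*Proof.* Let $v(n)=\rho\,(\cos(n\theta+\varphi),\sin(n\theta+\varphi))$. Then $v_i(n+1)=\ell_i(v(n))$ for two linear forms $\ell_1,\ell_2$. On the circle $x_1^2+x_2^2=\rho^2$ we have $1\pm\ell_i\ge1-\rho>0$. By compactness, for large $N$ the four polynomials
$$P_i^\pm=1\pm\ell_i+N(x_1^2+x_2^2-\rho^2)^2$$
are strictly positive on $[-1,1]^2$. They agree with $1\pm\ell_i$ on the circle.

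A polynomial that is strictly positive on this square is a positive linear combination of products of the factors $1\pm x_1$ and $1\pm x_2$ (Handelman, 1988). As in Lemma 4.1, these expressions give rules that pop a symbol $\gamma$, such that $X_i^\pm[\bot\gamma^n]$ has total weight $1\pm v_i(n)$. Each of these rules pops, so there are finitely many trees. Complete the grammar with
$$S\xrightarrow{\nu}A[\bot],\qquad A\xrightarrow{\lambda}aA',\qquad A'\to A[\gamma],\qquad A\to X_1^+ .\qquad\square$$

**Theorem 6.2.** *Let $d_n$ be the distance from $n\theta$ to the nearest odd multiple of $\pi$.*

*(a) The full clock $q_\theta$ belongs to $\mathsf{WIG}$ if and only if $d_n\ge2^{-C^{n+1}}$ for some $C$ and all $n$. This holds for Lebesgue-almost every $\theta$.*

*(b) If $\cos\theta$ is transcendental, then in every weighted indexed grammar for $q_\theta$ some word has infinitely many trees.*

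*Proof.* (a) We have $2d_n^2/\pi^2\le1+\cos n\theta\le d_n^2/2$, so the criterion follows from Theorem 4.5. For $n\ge1$, the set of $\theta\in[0,2\pi]$ with $d_n<2^{-n}$ has measure $2^{1-n}$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of these sets. Since all $d_n$ are positive, the exceptions are absorbed by enlarging $C$.

(b) Suppose that every word has finitely many trees, and put $t_1=\cos\theta$. For each $n$,
$$F_n(\text{weights})=\nu\lambda^n\bigl(1+\mathrm{Ch}_n(t_1)\bigr).\tag{3}$$
Here $\mathrm{Ch}_n$ is the Chebyshev polynomial, and $F_n$ is a non-zero polynomial with non-negative integer coefficients.

The field generated by $t_1$, $\nu$, $\lambda$ and the weights has the form $\mathbb Q(t_1,\dots,t_r)(\zeta)$, where the $t_i$ are algebraically independent and $\zeta$ is algebraic over them. Let $p$ be the monic minimal polynomial of $\zeta$. Choose a non-zero polynomial $g$ such that the ring $A=\mathbb Q[t_1,\dots,t_r,1/g]$ contains the coefficients of $p$, and $A[\zeta]\cong A[X]/(p)$ contains $\nu$, $\lambda$ and the weights.

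The root $\zeta$ is simple. By the implicit function theorem, if we move $t_1$ slightly to $t_1'$ and keep the other $t_i$ fixed, the polynomial still has a real root near $\zeta$. Evaluation at these new values is a ring homomorphism $A[\zeta]\to\mathbb R$. For $t_1'$ close enough to $t_1$, it maps all the finitely many weights to positive numbers.

The numbers $\cos(\pi j/n)$ with $j$ odd are dense in $[-1,1]$, so we may take $t_1'$ of this form. For this $n$, the homomorphism maps the left side of (3) to a positive number and the right side to zero, which is a contradiction. □

## 7 Conclusion and Future Work

The separation of *OOM*s from unambiguous context-free grammars extends to all positively weighted indexed grammars, but its cause changes. For strictly positive *OOM*s, and more generally for linear supports, the only cause left is that some probabilities fall below every doubly exponential bound. The clock used for the original separation has an indexed grammar with finitely many trees per word. Almost every full clock has an indexed grammar, but none with finitely many trees per word, and the clock of Theorem 3.3 has no indexed grammar at all.

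I have not decided whether some *OOM* with rational parameters lies outside $\mathsf{WIG}$. By Section 5, the support of such an example cannot be context-free. The constructions also rely on empty rules and on weights that are not locally normalized, and it would be interesting to know which *OOM*s remain when either is forbidden. Finally, Theorem 6.2(b) uses a transcendental parameter, so finitely many trees per word might still suffice for every strictly positive *OOM* with rational parameters.
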